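\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Risk}{\mathcal{R}_{m,n}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\arsinh}{\operatorname{arsinh}}

\begin{document}

\title{On the Limits of Recovering Quantile Contributions From Local Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent, identically distributed fortunes are split into $m$ sub-samples of size $n$. Each sub-sample reports the share of every member, but not its total. Taleb and Douady argued that an average of local concentration measures misses the concentration of the whole. We determine how well any function of the local shares can do. Suppose that the density of wealth relative to its mean is at most $B\min(x^{\beta-1},x^{-\alpha-1})$, with $\alpha>1$, $\beta>0$ and $B$ large enough. For fixed $n\ge3$ and $m\to\infty$, the least worst-case mean absolute error for the share of a given top quantile is asymptotic to
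\[
\frac{\pi^4B}{16\,n^2(\alpha+\beta)^2(\log\log m)^2}.
\]
With the totals, the error would fall as a power of $m$. For $1<\alpha<2$ we also find the order of the error for all $m\ge2$ and $n\ge3$.
\end{abstract}

\section{Introduction}

Statements such as Pareto's 80/20 rule travel well because they carry no unit. A share can be quoted for a town, a firm or a year without a currency or a price index. Taleb and Douady \cite{TD} warned against combining such figures. Their Theorem 1 states that, in expectation, a weighted average of the top shares of sub-samples does not exceed the top share of their union.

This leaves open whether the fault lies with the averaging or with the local figures themselves. A better formula might turn the inequality into an approximate equality. We determine how far this can go, even when the formula may use the whole Lorenz curve of every sub-sample. Our proofs do not use the theorem of \cite{TD}.

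Fix $q\in(0,1)$. The \emph{quantile contribution} of a positive variable $X$ is the share of its mean due to the top fraction $q$. As in \cite{RU},
\begin{equation}\label{kappa}
\kappa_q=\frac{\min_h\{qh+\E(X-h)_+\}}{\E X}
=1-\frac{\max_h\{\E\min(X,h)-qh\}}{\E X},
\end{equation}
with both extrema attained at any upper $q$-quantile of $X$.

Let $X_{ij}$, $i\le m$, $j\le n$, be independent with law $F$, and let $S_i=\sum_jX_{ij}$. The \emph{local shares} are the numbers $X_{ij}/S_i$. For a class $\mathcal G$ of laws, put
\[
\Risk(\mathcal G)=\inf_T\sup_{F\in\mathcal G}\E_F|T-\kappa_q(F)|,
\]
where $T$ ranges over all measurable functions of the local shares.

Fix $\alpha>1$ and $\beta>0$, and set $V(y)=\min(e^{-\alpha y},e^{\beta y})$. The class $\F$ consists of the laws for which $\log(X/\E X)$ has a density at most $BV$. With suitable parameters it contains any Pareto, Dagum or Singh--Maddala law with finite mean. We assume throughout that $B>B_0$. Here $B_0=B_0(q,\alpha,\beta)$ is the infimum of $\sup(f_*/V)$ over continuous densities $f_*$, compactly supported in $\mathbb R\setminus\{0\}$, such that
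\begin{equation}\label{fstar}
\int_0^\infty f_*(y)\,dy=q,\qquad \int e^yf_*(y)\,dy=1 .
\end{equation}

We shall see that, for fixed $n\ge3$, the risk $\Risk(\F)$ falls only as $(\log\log m)^{-2}$, and we find the exact constant (Theorem \ref{main}).\footnote{Pairs need not identify $\kappa_q$ at all, since $X$ and $1/X$ give the same law of shares when $n=2$. For a Pareto law with exponent $1.1$, the two values of $\kappa_{0.01}$ are about $0.658$ and $0.019$.} For $1<\alpha<2$, Theorem \ref{all} gives its order jointly in $m$ and $n$. Theorem \ref{other} shows, for fixed $n\ge 3$, that the rate remains logarithmic under a small positive floor on wealth, and also for analytic densities when $B$ is large.

Work on small-sample bias in inequality measurement has mostly studied particular estimators and their corrections \cite{Deltas,FTC,VS}. The closest work to ours lies elsewhere. After taking logarithms, we have the problem of reconstructing a law from samples with unknown shifts. Identification is studied in \cite{Kot,ZK,EW}, and upper estimates of stability in \cite{KK,Kleb}. The rates in \cite{LV,CK} require characteristic functions that do not vanish. That condition is removed in \cite{CGL}, where the shifts are random and light-tailed and the target is their density. We assume nothing about the characteristic function, and we know of no published minimax rate or constant for the present problem.

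Our example adapts the band-limited functions that share their higher-order autocorrelations \cite{YI,JK}. Power-law tails rule out exact band-limiting, and the constant measures how closely it can be approached.

We write $Y=\log X$ and $\ell=\log m$. From now on, the density of a law means that of $Y$. The shares of sub-sample $i$ are equivalent to the vector $(Y_{ij}-Y_{in})_{j<n}$. The positive constants $c,C$ may depend on $q,\alpha,\beta,B$ and on parameters declared fixed.

\section{Two Populations With Nearly the Same Local Shares}

We put a ripple on a smooth density. The position of the ripple relative to the threshold affects $\kappa_q$, but it is hard to detect when the scale of each sub-sample is lost.

Let $\sigma(x)$ be either $a\cos x$ with $0<a\le1$, or the square wave $\operatorname{sgn}\cos x$, in which case we set $a=1$. Its successive periodic primitives of mean zero, $\sigma_1,\sigma_2,\sigma_3$, are $O(a)$, and $\sigma_1(0)=0$. We have $\sigma_2(0)=-a$ for the cosine and $\sigma_2(0)=-\pi^2/8$ for the square wave.

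Let $g$ be a density with upper $q$-quantile $y_0$ and with $\mu=\int e^yg$. For $0\le w\le g$, define the densities
\begin{equation}\label{pair}
f_\pm(y)=\frac{g(y)\pm w(y)\,\sigma(\omega(y-y_0))}{Z_\pm},
\end{equation}
where $Z_\pm$ normalize. Let $P_\pm$ be the corresponding laws of the shares of one sub-sample.

\subsection{Effect on Concentration}

\begin{lemma}\label{sep}
Suppose that $w\in C^3$, that $|y_0|$, $\mu$ and $\int(1+e^y)|w^{(j)}|$, $0\le j\le3$, are at most $A$, and that $g\ge1/A$ on $[y_0-1/A,y_0+1/A]$. For large $\omega$, we have $Z_\pm=1+O(a\omega^{-3})$, $\E_\pm X=\mu+O(a\omega^{-3})$ and
\[
\kappa_q(f_\pm)=\kappa_q(g)\pm\sigma_2(0)\frac{e^{y_0}w(y_0)}{\mu\,\omega^2}+O(a\omega^{-3}).
\]
The constants depend only on $A$ and $q$.
\end{lemma}

\begin{proof}
Three integrations by parts on the whole line give the first two claims. On a half-line, for $b$ integrable together with three derivatives, they give
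\[
\int_{y_0}^\infty b(y)\sigma(\omega(y-y_0))\,dy=\frac{\sigma_2(0)b'(y_0)}{\omega^2}+O(a\omega^{-3}).
\]
Let $h_0=e^{y_0}$ and $J_\pm(h)=qh+\E_\pm(X-h)_+$. Taking $b=(e^y-h_0)w$ and then $b=w$, we get
\[
J_\pm(h_0)=\mu\kappa_q(g)\pm\frac{\sigma_2(0)h_0w(y_0)}{\omega^2}+O(a\omega^{-3}),
\qquad J_\pm'(h_0)=O(a\omega^{-2}).
\]
By one integration by parts, the distribution functions of $f_\pm$ and $g$ differ by $O(1/\omega)$. Hence the minimizers of $J_\pm$ are $h_0+O(1/\omega)$. Convexity now gives $0\le J_\pm(h_0)-\min J_\pm=O(a\omega^{-3})$, and we conclude by \eqref{kappa}.
\end{proof}

\subsection{Effect on the Local Shares}

\begin{lemma}\label{hide}
Let $g=g_1*K$ and $w=w_1*K$, where $g_1$ and $K$ are densities and $0\le w_1\le g_1$. Assume $Z_\pm\ge1/2$.

(a) If $K$ is Gaussian with variance $d^2$, then $\TV(P_+,P_-)\le12\,e^{-d^2\omega^2/(2n)}$.

(b) Let $K$ be entire and exponentially decaying, uniformly on each horizontal strip. Put $I(\tau)=\int|K(y+i\tau)|\,dy$. If $\omega\tau\ge1$, then
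\[
\TV(P_+,P_-)\le8\,(4I(\tau))^ne^{-\omega\tau}.
\]
\end{lemma}

\begin{proof}
For $u\in\mathbb R^{n-1}$ and $u_n=0$, set
\[
H_u(t,x)=\prod_{j=1}^n\big[g(u_j+t)+w(u_j+t)\sigma(\omega u_j+x)\big],
\qquad p_\theta(u)=\int H_u(t,\omega t+\theta)\,dt .
\]
The values $\theta=-\omega y_0$ and $\theta=\pi-\omega y_0$ give functions $p_\pm$ equal to $Z_\pm^n$ times the densities of $(Y_j-Y_n)_{j<n}$. Therefore $\TV(P_+,P_-)\le\|p_+-p_-\|_1/\|p_+\|_1$. The continuous periodic function $\theta\mapsto p_\theta(u)$ has Fourier coefficients
\[
c_k(u)=\frac1{2\pi}\int_0^{2\pi}e^{-ikx}\int H_u(t,x)e^{ik\omega t}\,dt\,dx .
\]

(a) Expand the $n$ convolutions. Since $w_1\le g_1$, the function $t\mapsto H_u(t,x)$ is a nonnegative mixture of Gaussian densities of variance $d^2/n$. So $|c_k|\le\zeta^{k^2}c_0$, with $\zeta=e^{-d^2\omega^2/(2n)}$. We may assume $\zeta\le1/6$. Then $|p_\theta-c_0|\le3\zeta c_0$, whence $|p_+-p_-|\le12\zeta p_+$.

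(b) Move the $t$-integral to the line $\operatorname{Im}t=\tau\operatorname{sgn}k$. On that line $g$ and $w$ have $L^1$ norm at most $I(\tau)$. Thus $\|c_k\|_1\le(2I(\tau))^ne^{-|k|\omega\tau}$ for $k\ne0$. Sum over $k\neq 0$ and use $\|p_+\|_1\ge2^{-n}$.
\end{proof}

\subsection{Choice of the Kernel}

\begin{proposition}\label{example}
Let $g_0$ be a density and $0\le w_0\le g_0$, with $g_0/V$ and $w_0/V$ bounded and uniformly continuous. Fix $\varepsilon>0$ and $\lambda>(\alpha+\beta)/\pi$. There is a density $K'$ with $\int K'/V\le2$ such that $g=g_0*K'$ and $w=w_0*K'$ satisfy the hypotheses of Lemma \ref{sep} and
\[
|g-g_0|+|w-w_0|\le\varepsilon V .
\]
Moreover, let $C_1$ be a large enough constant, let $m\ge2$ and $n\ge3$, and take
\begin{equation}\label{omega}
\omega=\begin{cases}C_1\sqrt{n\ell},&\ell\le n,\\ \lambda n\log(\ell/n)+C_1n,&\ell>n.\end{cases}
\end{equation}
Then every class $\mathcal G$ containing both laws \eqref{pair} satisfies
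\begin{equation}\label{lecam}
\Risk(\mathcal G)\ge\tfrac12\big(1-\tfrac1m\big)\,|\kappa_q(f_+)-\kappa_q(f_-)| .
\end{equation}
\end{proposition}

\begin{proof}
The Bessel integral $Q(z)=\int e^{isz-\cosh s}\,ds$ is entire, real on the real line, and positive at $0$. Choose $\theta<\pi/2$ with $\theta\lambda>(\alpha+\beta)/2$. Shifting $s$ by $\pm i\theta$ gives
\[
|Q(y+iv)|\le e^{-\theta|y|}\int e^{|sv|-\cos\theta\cosh s}\,ds\le e^{-\theta|y|}\,C^{|v|+1}\,\Gamma(|v|+1).
\]
For $L\ge1$ define the density
\[
K(y)=c_L\Big(\frac{\sin Ly}{Ly}\Big)^2e^{(\beta-\alpha)y/2}\,Q(\lambda y/2)^2,\qquad c_L=O(L).
\]
Since $V(y)=e^{(\beta-\alpha)y/2-(\alpha+\beta)|y|/2}$, we have $\int_{|y|>\delta}K/V\to0$ as $L\to\infty$, for each $\delta>0$. The centered Gaussian density of variance $L^{-2}$ has the same property. Let $K'$ be the convolution of the two.

Note that $V(y-x)\le V(y)/V(x)$. For $b=g_0$ or $w_0$, the quantity $\sup_y|b(y-x)-b(y)|/V(y)$ is therefore at most $C/V(x)$, and it tends to $0$ with $x$. So the stated bounds on $K'$, $g$ and $w$ hold for a large $L$, which we fix. The Gaussian factor supplies the positivity and the derivatives required by Lemma \ref{sep}.

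Both parts of Lemma \ref{hide} apply. If $\ell\le n$, use (a). If $\ell>n$, use (b) with $\tau=\ell/n$. Stirling's formula gives $I(\tau)\le\exp(\lambda\tau\log\tau+C\tau)$ for $\tau\ge1$, so the bound in (b) is at most $8e^{(C-C_1)\ell}$. In either case $\TV(P_+,P_-)\le m^{-2}$ when $C_1$ is large. The laws of the shares of all $m$ sub-samples are then within $1/m$ in total variation, and Le Cam's two-point inequality gives \eqref{lecam}.
\end{proof}

\section{What the Local Shares Do Determine}

In this section laws in $\F$ are scaled to have $\E X=1$. Fix $1<\alpha'<\alpha$ and $0<\beta'<\beta$, and put $\gamma=\pi/(\alpha'+\beta')$. The transforms $M_F(z)=\E_FX^z$ are analytic and uniformly bounded on the strip $\Sigma=\{-\beta'<\operatorname{Re}z<\alpha'\}$. Also $|\E Y|\le C$ and $\operatorname{Var}Y\le v_0$, for a constant $v_0$.

Let $\phi_F$ be the characteristic function of $Y-\E Y$. The shares give access to
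\[
\Psi_F(s_1,\dots,s_{n-1})=\E\exp\Big(i\sum_{j<n}s_j(Y_n-Y_j)\Big)
=\phi_F\Big(\sum_{j<n}s_j\Big)\prod_{j<n}\overline{\phi_F(s_j)} .
\]
To recover $\phi_F$ from this product we must avoid the frequencies where $\phi_F$ is very small. They are controlled by the following form of the two-constants theorem.

\subsection{Good Frequencies}

\begin{lemma}\label{strip}
Let $\Phi$ be analytic on $\Sigma$ with $|\Phi|\le1$. Suppose that $|\Phi(iv)|\le e^{-\Lambda}$ on a compact set $E\subset\mathbb R$, with $\Lambda>0$. For $0\le x\le1$ and real $s$,
\[
\log|\Phi(x+is)|\le-c\Lambda\int_Ee^{-\gamma|s-v|}\,dv .
\]
\end{lemma}

\begin{proof}
The function $\chi(z)=e^{i\gamma(z+\beta')}$ maps $\Sigma$ onto the upper half-plane. The Green function of $\Sigma$ is thus
\[
\mathsf G(z,\zeta)=\tfrac12\log\Big(1+\frac{4\operatorname{Im}\chi(z)\operatorname{Im}\chi(\zeta)}{|\chi(z)-\chi(\zeta)|^2}\Big).
\]
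Hence $\mathsf G(x+is,iv)\le\log\coth(\gamma|s-v|/2)$ throughout $\Sigma$, and $\mathsf G(x+is,iv)\ge ce^{-\gamma|s-v|}$ for $0\le x\le1$. The potential $U(z)=\int_E\mathsf G(z,iv)\,dv$ is continuous and bounded by a constant $C$ independent of $E$. It is harmonic off $iE$, and tends to $0$ at the boundary and at infinity. The maximum principle on $\Sigma\setminus iE$ gives $\log|\Phi|+\Lambda U/C\le0$.
\end{proof}

Call $s\ge0$ \emph{good} for $F$ if $|\phi_F(s)|\ge e^{-\Lambda}$, and \emph{bad} otherwise. Fix $0<\eta\le1/7$ and consider the condition
\begin{equation}\label{H}
\text{for every }t\le R,\text{ the bad points of }[0,t]\text{ have measure at most }\eta t .
\end{equation}
Since $|\phi_F(s)|\ge1-v_0s^2/2$, no point below $c\min(1,\sqrt\Lambda)$ is bad. Lemma \ref{strip}, applied to $M_F/C$ at $z=0$, shows that the bad points of $[0,R]$ have measure at most $Ce^{\gamma R}/\Lambda$. So \eqref{H} holds for all $F\in\F$ with
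\begin{equation}\label{R}
R=\max\big\{c\min(1,\sqrt\Lambda),\ \gamma^{-1}\log\Lambda-C\big\}.
\end{equation}

The next argument is in the spirit of Hyers's theorem on approximately additive functions \cite{Hyers}.

\begin{lemma}\label{stable}
Let $F,G\in\F$, let $F$ satisfy \eqref{H}, and suppose that $|\Psi_F-\Psi_G|\le\delta$ on $[0,R]^{n-1}$. Put $\xi=(\delta e^{n\Lambda})^{1/2}$. Then
\[
|\phi_F(t)-\phi_G(t)|\le Ct\xi\qquad\text{for }0\le t\le\omega_1:=\frac{(n-1)R}{1+4\eta}.
\]
\end{lemma}

\begin{proof}
The left side is at most $\min(2,2\sqrt{v_0}\,t,v_0t^2)$. It therefore suffices to treat small $\xi$ and $\xi\le t\le1/\xi$.

On the good points of $[0,R]$ put $r=\phi_G/\phi_F$ and $\vartheta=|\operatorname{Arg}r|\in[0,\pi]$. We first show that
\begin{equation}\label{ratio}
|r(s)-1|\le Cs\xi .
\end{equation}
For $s\le\xi$, centering gives $|r(s)-1|+\vartheta(s)\le Cs^2$. If $s=s'+s''$ with all three points good, the hypothesis at $(s',s'',0,\dots,0)$ gives
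\[
\big|r(s)\overline{r(s')r(s'')}-1\big|\le\delta e^{3\Lambda}\le\xi^2 .
\]
With $s''=0$ this yields $\big||r(s)|-1\big|\le\xi^2$. In general it yields
\[
\vartheta(s)+2\xi^2\le(\vartheta(s')+2\xi^2)+(\vartheta(s'')+2\xi^2).
\]
By \eqref{H} and $2\eta<1/3$, every $s\in(0,R]$ is a sum of two good points of $[s/3,2s/3]$. Split a good $s>\xi$ repeatedly in this way until all pieces lie in $[\xi/3,\xi]$. There are at most $3s/\xi$ pieces, each contributing $O(\xi^2)$. So $\vartheta(s)\le Cs\xi$, which proves \eqref{ratio}.

Next we write $t$ as a sum of $n-1$ good points of $[0,R]$. Let $\bar s=t/(n-1)$. The bad points of $[0,(1+4\eta)\bar s]$ have measure less than $2\eta\bar s$. We can therefore choose good $s_1,\dots,s_{n-3}$ in turn so that $|s_1+\dots+s_j-j\bar s|\le2\eta\bar s$ at each step. Let $t'=t-\sum_{j\le n-3}s_j$. The interval $|s-t'/2|\le2\eta\bar s$ has length $4\eta\bar s$, so it contains a point $s$ with both $s$ and $t'-s$ good. These are $s_{n-2}$ and $s_{n-1}$.

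Dividing the hypothesis at $(s_1,\dots,s_{n-1})$ by $\prod_j\overline{\phi_F(s_j)}$ gives
\[
\Big|\phi_F(t)-\phi_G(t)\prod_j\overline{r(s_j)}\Big|\le\xi^2\le t\xi .
\]
By \eqref{ratio}, the product is within $e^{Ct\xi}-1\le C't\xi$ of $1$.
\end{proof}

\subsection{An Estimator}

\begin{proposition}\label{conf}
Let $m\ge n^{24}$ be large and $\Lambda=\ell/(6n)$. Suppose that every law in $\mathcal G\subset\F$ satisfies \eqref{H}, with $1\le\omega_1\le m^{1/24}$. There is a set $\mathcal C\subset\mathcal G$, computed from the local shares, which contains the true law with probability at least $1-1/m$ whenever that law is in $\mathcal G$. Any $F,G\in\mathcal C$ satisfy, for all real $s$,
\begin{equation}\label{close}
|M_F(1+is)-M_G(1+is)|\le C(1+|s|)\exp\big(-c\,\ell\,e^{-\gamma(|s|-\omega_1)_+}\big).
\end{equation}
\end{proposition}

\begin{proof}
Take a grid of mesh $1/m$ in $[0,R]^{n-1}$; it has at most $m^{2n}$ points. Let $\mathcal C$ consist of the laws in $\mathcal G$ whose $\Psi$ differs from its empirical version by less than $m^{-1/3}/4$ on the grid. By Hoeffding's inequality, the true law is excluded with probability at most $4m^{2n}e^{-cm^{1/3}}\le1/m$.

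The partial derivatives of $\Psi$ are bounded. So any $F,G\in\mathcal C$ satisfy the hypothesis of Lemma \ref{stable} with $\delta=m^{-1/3}$, that is, with $\xi=m^{-1/12}$. Put $b=\E_FY-\E_GY$ and $\Phi(z)=M_F(z)-e^{bz}M_G(z)$. Then $\Phi$ is bounded on $\Sigma$, and $|\Phi(it)|\le Cm^{-1/24}$ for $|t|\le\omega_1$. Lemma \ref{strip}, with $E=[-\omega_1,\omega_1]$, gives
\[
|\Phi(1+is)|\le C\exp\big(-c\,\ell\,e^{-\gamma(|s|-\omega_1)_+}\big).
\]
Since $\Phi(1)=1-e^b$, we get $|b|\le Cm^{-c}$, and \eqref{close} follows.
\end{proof}

Our estimator is the midpoint of the infimum and the supremum of $\kappa_q$ over $\mathcal C$, and $1/2$ if $\mathcal C$ is empty. The two endpoints are semicontinuous in the data, hence measurable. The risk is at most $1/m$ plus half the largest possible distance between them.

To bound that distance we use the Bohr--Favard inequalities \cite{Hor}. If $H$, $H'$ and $H''$ are in $L^\infty$ and the Fourier transform of $H$ vanishes on $(-\omega,\omega)$, then
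\begin{equation}\label{favard}
\|H'\|_\infty\le\frac{\pi}{2\omega}\|H''\|_\infty,\qquad
\|H\|_\infty\le\frac{\pi^2}{8\omega^2}\|H''\|_\infty .
\end{equation}

\begin{lemma}\label{gap}
Let $F,G\in\F$, $\omega\ge2$, and $\Delta=\sup_{|s|\le\omega+1}|M_F(1+is)-M_G(1+is)|$. Then
\[
|\kappa_q(F)-\kappa_q(G)|\le\frac{\pi^2B}{8\omega^2}\Big(1+\frac C\omega\Big)+C\sqrt\Delta .
\]
\end{lemma}

\begin{proof}
Let $D(t)=\E_F\min(X,e^t)-\E_G\min(X,e^t)$. By \eqref{kappa} it suffices to bound $\|D\|_\infty$. The means are equal, so $D$ and $D'$ decay exponentially in both directions. Almost everywhere $D''-D'=e^t(f_G-f_F)$, and both $e^tf_F$ and $e^tf_G$ lie in $[0,B]$. Therefore $|D''-D'|\le B$, and
\begin{equation}\label{Dhat}
|\widehat D(s)|=\frac{|M_F(1+is)-M_G(1+is)|}{|s|\sqrt{1+s^2}} .
\end{equation}
For $|s|\le\omega+1$ the numerator is at most $\min(\Delta,C|s|)$, and $\Delta\le2$.

Multiply $\widehat D$ by a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-\omega,\omega]$ and supported in $[-\omega-1,\omega+1]$. The resulting function $D_0$ satisfies $\|D_0\|_\infty\le C\sqrt\Delta$ and $\|D_0''-D_0'\|_\infty\le(\omega+1)\Delta$. For $H=D-D_0$, the first inequality in \eqref{favard} gives
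\[
\Big(1-\frac\pi{2\omega}\Big)\|H''\|_\infty\le B+(\omega+1)\Delta .
\]
The second completes the proof.
\end{proof}

\section{The Exact Cost of Aggregating Without Totals}

\begin{theorem}\label{main}
Let $\alpha>1$, $\beta>0$ and $B>B_0$, and fix $n\ge3$. Then
\[
\lim_{m\to\infty}(\log\log m)^2\,\Risk(\F)=\frac{\pi^4B}{16\,n^2(\alpha+\beta)^2}.
\]
\end{theorem}

Put differently, the local shares reveal the law of log-wealth up to the frequency $n(\alpha+\beta)\pi^{-1}\log\log m$, and in the worst case no further. Fatter tails lower this frequency.

\begin{proof}
\emph{Lower bound.} Let $B_0<B'<B$, and take $f_*\le B'V$ as in \eqref{fstar}. Let $w_0\ge0$ be a narrow continuous bump around $0$, supported where $f_*$ vanishes. Choose it so that $w_0\le B'V/2$, with equality at $0$, and so that a fraction $q$ of its mass $\nu$ lies to the right of $0$. Put $g_0=(1-\nu)f_*+w_0$. Then $g_0+w_0\le B'V$, the upper $q$-quantile of $g_0$ is $0$, and $\int e^yg_0\to1$ as the bump narrows.

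Apply Proposition \ref{example} with the square wave. Rescaling $f_\pm$ to mean one is a small translation in $y$, and $\log V$ is Lipschitz. So $f_\pm\in\F$ when the bump is narrow, $\varepsilon$ is small and $\omega$ is large. Lemma \ref{sep} and \eqref{lecam} give
\begin{equation}\label{lower}
\Risk(\F)\ge\Big(1-\frac1m\Big)\Big(\frac{\pi^2}{8\omega^2}\,\frac{e^{y_0}w(y_0)}{\mu}-\frac C{\omega^3}\Big).
\end{equation}
By the choice of $B'$, the bump and $\varepsilon$, the factor $e^{y_0}w(y_0)/\mu$ is as close to $B/2$ as we wish. By \eqref{omega}, $\omega\sim\lambda n\log\ell$. Let $m\to\infty$, and then $\lambda\downarrow(\alpha+\beta)/\pi$.

\emph{Upper bound.} Use Proposition \ref{conf} with $R$ from \eqref{R}, so that $R=\gamma^{-1}\log\ell+O(1)$. Put
\begin{equation}\label{reach}
\omega=\omega_1+\frac{1-\eta}{\gamma}\log\ell\sim\Big(\frac{n-1}{1+4\eta}+1-\eta\Big)\frac{\log\ell}{\gamma}.
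\end{equation}
By \eqref{close}, any two members of $\mathcal C$ have $\Delta\le C\omega\exp(-c\ell^\eta)$. By Lemma \ref{gap}, the midpoint estimator has risk at most $(1+o(1))\pi^2B/(16\omega^2)$. Let $m\to\infty$, and then $\eta\downarrow0$ and $\gamma\downarrow\pi/(\alpha+\beta)$.
\end{proof}

For comparison, suppose the totals are known. We can then form the empirical law $F_N$ of all $N=mn$ fortunes, and the pooled measure $\widehat\kappa_q=\kappa_q(F_N)$. For $\E X=1$, formula \eqref{kappa} gives $|\widehat\kappa_q-\kappa_q|\le2\int|F_N-F|\,dx$. So, for $1<\alpha<2$,
\begin{equation}\label{pooled}
\E|\widehat\kappa_q-\kappa_q|\le C\int_0^\infty\min\big(x^{-\alpha},\,x^{-\alpha/2}N^{-1/2}\big)\,dx\le CN^{-(1-1/\alpha)} .
\end{equation}
If $\alpha\ge2$, the same holds with any exponent in $(1,2)$ in place of $\alpha$. In particular, Theorem \ref{main} is unchanged if the target is the pooled measure $\widehat\kappa_q$ that appears in the inequality of \cite{TD}.

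\section{Letting the Sub-Samples Grow}

Put $\Omega=n\arsinh\sqrt{\ell/n}$. This is of order $\sqrt{n\ell}$ for $\ell\le n$, and of order $n\log(2\ell/n)$ for $\ell\ge n$.

\begin{theorem}\label{all}
Let $1<\alpha<2$, $\beta>0$ and $B>B_0$. Uniformly in $m\ge2$ and $n\ge3$,
\[
\Risk(\F)\asymp(mn)^{-(1-1/\alpha)}+\Omega^{-2}.
\]
\end{theorem}

The first term is the price of the fat tail, and is paid even when the totals are known. The second is the price of losing the totals.

\begin{proof}
\emph{Lower bound.} With fixed parameters and large $C_1$, inequality \eqref{lower} holds for all $m$ and $n$, and $\omega\asymp\Omega$. This gives the second term.

For the first term we may then assume that $mn$ is large. Compare $f_*$ with
\[
(1-\nu)f_*(y)+B'e^{-\alpha y}\mathbf 1_{y>\log b},\qquad \nu=\frac1{2mn},\quad \nu\alpha b^\alpha=B'.
\]
Both laws belong to $\F$, and the complete samples are within $1/2$ in total variation. The maximum in \eqref{kappa} is positive and changes by $O(\nu)$. The mean changes by an amount of order $\nu b\asymp(mn)^{-(1-1/\alpha)}$, and hence so does $\kappa_q$. The two-point inequality gives the first term.

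\emph{Upper bound for $m\ge n^{C_0}$, with $m$ large.} Let $C_0\ge24$. With $R$ from \eqref{R} we have $\omega_1\asymp\Omega\le\sqrt{n\ell}$, and $\Omega\to\infty$ with $m$, uniformly in $n$. Proposition \ref{conf} and Lemma \ref{gap}, with $\omega=\omega_1$, bound the risk by $C\Omega^{-2}+C\Omega^{1/2}m^{-c}$. Here $c$ does not depend on $C_0$. We fix $C_0$ so large that this bound is $O(\Omega^{-2})$.

\emph{Upper bound for $m\le n^{C_0}$, with $n$ large.} Now $\Omega^2\le C_0n\log n$. It suffices to obtain the error $(mn)^{-(1-1/\alpha)}+(n\log n)^{-1}$.

Rescale so that $\E Y=0$, and write $\phi=\phi_F$, $v=\operatorname{Var}Y$ and $\mu=\E X\in[1,C]$. Let $u(t)=\E\min(e^{Y-t},1)$. For a fixed compact interval $\mathcal I$,
\begin{equation}\label{urep}
1-\kappa_q=\mu^{-1}\max_{t\in\mathcal I}e^t(u(t)-q).
\end{equation}
The function $u$ is the survival function of $Y$ plus an independent standard exponential variable, and $|u''|\le C$. Let $\chi$ be smooth, even and supported in $[-1,1]$, with $\chi(0)=1$. Smoothing $u$ by the kernel with Fourier transform $\chi(s/\omega)$ and inverting gives
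\begin{equation}\label{invert}
u(t)=\frac12+\frac1\pi\int_0^\omega\operatorname{Im}\Big[\frac{e^{-ist}\phi(s)}{1-is}\Big]\frac{\chi(s/\omega)}{s}\,ds+O(\omega^{-2}).
\end{equation}
If we substitute estimates $\tilde\phi$ and $\tilde\mu\ge1$ in \eqref{urep} and \eqref{invert}, the error in $\kappa_q$ is at most
\begin{equation}\label{plug}
C\Big(\omega^{-2}+|\tilde\mu-\mu|+\int_0^\omega\frac{|\tilde\phi(s)-\phi(s)|}{s(1+s)}\,ds\Big).
\end{equation}

Let $k=\lfloor n/2\rfloor$, and let $\bar Y_i$ be the average of $Y_{i,k+1},\dots,Y_{i,2k}$. Write $\langle\cdot\rangle$ for the average over $i\le m$ and $j\le k$. The following are functions of the local shares:
\[
\hat v=\min\big\{v_0,\tfrac12\langle(Y_{ij}-Y_{i,k+j})^2\rangle\big\},
\]
\[
\tilde\phi(s)=e^{\hat vs^2/(2k)}\langle e^{is(Y_{ij}-\bar Y_i)}\rangle,\qquad
\tilde\mu=\max\big\{1,\,e^{-\hat v/(2k)}\langle e^{Y_{ij}-\bar Y_i}\rangle\big\}.
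\]
We have $\E|\hat v-v|\le C(mn)^{-1/2}$. Fix $0<p<1/\alpha-1/2$ and take $\omega^2=2pk(\log n)/v_0$. Then $e^{\hat vs^2/(2k)}\le n^p$ for $0\le s\le\omega$.

The contribution of one sub-sample to the average in $\tilde\phi$ is a product of two independent factors. Each has modulus at most $1$ and variance at most $vs^2/k$. The mean of the product is
\[
\phi(s)\phi(-s/k)^k=\phi(s)e^{-vs^2/(2k)}\big(1+O(s^3/k^2)\big).
\]
Hence
\[
\E|\tilde\phi(s)-\phi(s)|\le Cn^ps(mn)^{-1/2}+C|\phi(s)|s^3n^{-2}.
\]
Plancherel's theorem gives $\|\phi\|_2^2\le2\pi B$. So the integral in \eqref{plug} has mean at most
\[
Cn^p(\log n)(mn)^{-1/2}+C\omega^{3/2}n^{-2}\le C(mn)^{-(1-1/\alpha)}+\frac{C}{n\log n}.
\]

For $\tilde\mu$, put $W_i=e^{-\bar Y_i}$. Expanding the cumulant generating function of $Y$ at $0$ gives $\E W_i=e^{v/(2k)}(1+O(k^{-2}))$ and $\operatorname{Var}W_i=O(1/k)$. Now
\[
\langle W_iX_{ij}\rangle-\mu\E W_1=\langle W_i(X_{ij}-\mu)\rangle+\mu\langle W_i-\E W_i\rangle .
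\]
The last term is $O((mn)^{-1/2})$ in $L^1$. In the first, the $W_i$ are independent of the $X_{ij}$, $j\le k$. Truncating $X$ at $b=(mk)^{1/\alpha}$ bounds its $L^1$ norm by
\[
C\big(\E[X^2\mathbf 1_{X\le b}]/(mk)\big)^{1/2}+C\,\E[X\mathbf 1_{X>b}]\le C(mn)^{-(1-1/\alpha)} .
\]
Thus $\E|\tilde\mu-\mu|\le C(mn)^{-(1-1/\alpha)}+Cn^{-2}$, and \eqref{plug} has the required order. Only finitely many pairs $(m,n)$ remain, and they affect only the constants.
\end{proof}

The term $\Omega^{-2}$ is already forced by laws close to the standard models. Take for $g_0$ a Dagum or Singh--Maddala density with exponents $\alpha$ and $\beta$, and let $w_0=\delta g_0$ with $0<\delta<1/2$. Proposition \ref{example} and Lemma \ref{sep} then give the lower bound $c_\delta\Omega^{-2}$ among densities lying between $(1-2\delta)g_0$ and $(1+2\delta)g_0$.

\section{Floors and Smooth Densities}

The main example in \cite{TD} is bounded away from zero, and the usual income densities are analytic. Either restriction removes one logarithm. Let $\F_{\min}$ consist of the laws in $\F$ with $X\ge x_{\min}\E X$. For $\rho>0$, let $\F_\rho$ consist of those for which the density $f$ of $\log(X/\E X)$ extends analytically to $|\operatorname{Im}z|<\rho$, with $|f(y+iv)|\le BV(y)$.

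\begin{theorem}\label{other}
Let $\alpha>1$, $\beta>0$ and $B>B_0$. Fix $n\ge3$ and let $m\to\infty$.

(a) If $x_{\min}>0$ is fixed and small enough, then $\Risk(\F_{\min})\asymp(\log m)^{-2}$.

(b) If $B$ is large enough in terms of $\alpha$, $\beta$ and $\rho$, then
\[
\Risk(\F_\rho)=(\log m)^{-n\rho(\alpha+\beta)/\pi+o(1)} .
\]
\end{theorem}

\begin{proof}
(a) We have $Y-\E Y\ge-A$ for a constant $A$. The function $\E e^{-z(Y-\E Y+A)}$ is bounded by $1$ on the right half-plane, and is at least $e^{-A}$ at $z=1$. Its log-modulus is at most the Poisson integral of its boundary log-modulus. Therefore
\[
\int\frac{\log(1/|\phi_F(s)|)}{1+s^2}\,ds\le\pi A .
\]
The bad points of $[0,t]$ thus have measure at most $\pi A(1+t^2)/\Lambda$, and there are none near $0$. So \eqref{H} holds with $R=c\Lambda$ for large $\Lambda$. Proposition \ref{conf} and Lemma \ref{gap}, with $\omega=\omega_1\asymp\ell$, give the upper bound.

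For the lower bound, mollify the functions $g_0,w_0$ in the proof of Theorem \ref{main} slightly, keeping their supports compact. Let $x_{\min}$ be so small that these supports lie to the right of $\log x_{\min}+2$. Obtain $g$ and $w$ by convolving with the centered Gaussian of variance $1/(4\ell)$. Use the square wave, with $\omega=4\sqrt n\,\ell$. Lemma \ref{sep} applies uniformly for large $m$ and gives a gap of order $\ell^{-2}$. Lemma \ref{hide}(a) gives $\TV(P_+,P_-)\le12m^{-2}$.

Now condition $f_\pm$ on $Y\ge\log x_{\min}+1$. This puts both laws in $\F_{\min}$. It changes them in total variation, and changes their values of $\kappa_q$, by $O(m^{-2})$. The two-point inequality concludes.

(b) For $F\in\F_\rho$, a contour shift gives $|M_F(1+is)|\le Ce^{-\rho|s|}$. Integrating \eqref{Dhat}, we get $|\kappa_q(F)-\kappa_q(G)|\le Ce^{-\rho\omega}+C\sqrt\Delta$ on $\F_\rho$. Take $\omega$ as in \eqref{reach}. For members of $\mathcal C$, $\Delta$ then decays faster than every power of $\ell$. Letting $\eta\downarrow0$ and $\gamma\downarrow\pi/(\alpha+\beta)$ gives the upper bound.

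For the lower bound, let $g_0=w_0$ be the Gaussian density with mean $-1/2$ and variance $1$. It satisfies $|g_0(y+iv)|\le C_\rho V(y)$ for $|v|\le\rho$. Apply Proposition \ref{example} with small $\varepsilon$ and $\sigma(x)=e^{-\rho\omega}\cos x$. Since $\int K'/V\le2$, we have $|f_\pm(y+iv)|\le4C_\rho V(y)/Z_\pm$. So $f_\pm\in\F_\rho$ for large $m$ if $B\ge5C_\rho$, whatever the value of $\lambda$. By Lemma \ref{sep}, the gap is at least $ce^{-\rho\omega}\omega^{-2}=\ell^{-n\rho\lambda+o(1)}$. Let $\lambda\downarrow(\alpha+\beta)/\pi$.
\end{proof}

\section{Conclusion and Proper Aggregation of Concentration}

\subsection{How Far Can Averaging Be Improved?}

For large sub-samples, the loss can be repaired as far as rates are concerned. When $1<\alpha<2$ and $m\le n^{1/(\alpha-1)}$, Theorem \ref{all} shows that a suitable function of the local shares attains the same worst-case order as the pooled measure in \eqref{pooled}.

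For small sub-samples it cannot. At fixed $n$, halving the worst-case error over $\F$ requires, asymptotically, raising $\log m$ to the power $\sqrt2$.

These are worst-case statements, and a correctly specified parametric model can do much better. The doubly logarithmic regime begins only when $\log m$ exceeds $n$; before that, the cost of losing the totals is of order $1/(n\log m)$. Our estimators use the parameters of the class, and their purpose is to show that the lower bounds are sharp.

\subsection{What Should Be Reported?}

A sub-sample that publishes all its shares withholds a single number, its total. For small sub-samples drawn from a law in $\F$, that number makes the difference between an error falling as a power of $m$ and one falling as $(\log\log m)^{-2}$. Concentration figures for small units that are meant to be combined should therefore come with their totals, in a common unit.

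\end{document}
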